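# UNIQUE FACTORIZATION OF CAUSAL DYNAMICS: NEURAL MECHANISMS ARE DETERMINED BY THEIR SUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Several causal mechanisms may act on the same variables while only the sum of their states is recorded. Recent work learns such mechanisms from occasional state measurements, gives a conditional identifiability argument for linear ones, and leaves the nonlinear case open. We prove that for a large class of neural mechanisms the sum alone is enough. The structural functions are networks of any size whose first layer saturates. The noise is Gaussian, or an unknown saturating deformation of a Gaussian. Our central result is a unique factorization theorem. Each such model splits into independent *atoms*, and two sums have the same law exactly when they have the same atoms, mean and total Gaussian covariance. Consequently, the law of a sum of connected mechanisms determines their number, their instantaneous and lagged graphs, and their structural functions up to translation. No genericity or distinctness is assumed, so mechanisms may share parts or coincide. Recovery survives any independent Gaussian background and any i.i.d. measurement noise. For connected additive mechanisms with self-loops, the law of $4L+1$ consecutive observations suffices, where $L$ is the maximum lag.

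## 1 INTRODUCTION

Anonymous (2027) introduced the following problem. Each of $K$ independent temporal structural equation models produces a series in $\mathbb R^d$, only their sum is observed, and all $K$ causal graphs are wanted. Their method, UCD, relies on sparse measurements of the individual states, and it fails when these are removed. Is the information really absent from the sum?

Their Theorem A.4 gives a partial answer for generic linear mechanisms. It requires non-Gaussian noise, more than one lag, and distinct dynamics, and it takes the response to each noise source as already isolated. For nonlinear mechanisms, their Appendix A.7 describes an obstruction at variables without children and leaves identifiability open.

A positive answer needs more than an extension of the linear theory. The observation map sends $Kd$ coordinates to $d$ and cannot be inverted. Convolution of probability laws does not have unique factorization in general (Linnik & Ostrovskii, 1977). Uniqueness already fails for quadratic equations with Gaussian noise (Section 5).

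We show that it holds for saturating networks. Our contributions are:

(i) We prove a unique factorization theorem for sums of Gaussian vectors deformed by saturating networks, with no exceptional parameters (Theorem 4.1).

(ii) We characterize exactly when two sums of stationary mechanisms in this class have the same law (Theorem 4.2).

(iii) We identify the number, graphs and structural functions of connected mechanisms from a noisy aggregate, without state measurements (Theorem 4.4).

(iv) We verify connectedness from the causal graph, for all additive mechanisms and for almost all multilayer perceptrons (Proposition 4.5).

## 2 RELATED WORKS

**Linear Superpositions.** The classical uniqueness theorem for sums of linear non-Gaussian sources is due to Kagan et al. (1973); see also Eriksson & Koivunen (2004) and Forré (2026). It underlies the analysis of UCD and of autoregressions with hidden components (Geiger et al., 2015). Behr & Munk (2017) treat sources with a finite alphabet. These results do not apply to nonlinear feedback driven by Gaussian noise.

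**Nonlinear Identifiability.** Additive noise models are identifiable when a single mechanism is observed directly (Hoyer et al., 2009; Peters et al., 2014). Nonlinear ICA recovers sources seen through an injective map (Morioka et al., 2021; Schell & Oberhauser, 2023; Manring & Huang, 2026). Mixture and switching models activate one mechanism at a time (Varambally et al., 2024; Balsells-Rodas et al., 2026). We know of no published theorem that identifies an unknown number of nonlinear mechanisms, possibly repeated, from their sum.

**Origins of the Tools.** Generating functions were evaluated away from the origin for source separation by Yeredor (2000). Our restart is a form of identification at infinity (Chamberlain, 1986). Sussmann (1992) and Fefferman (1994) identify tanh networks from their input–output maps. Gassiat et al. (2022) remove unknown noise by exploiting its independence across components. Lemma A.3 adapts a known principle: in a product of rapidly divergent series, the late coefficients are governed by one factor at a time (Bender, 1975; Borinsky, 2018).

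## 3 PRELIMINARIES

Let $d$ be the number of variables, $K$ the number of mechanisms, and $L\ge1$ a bound on the lags. Primes mark a competing model.

**Definition 3.1 (Saturating map).** A map $F$ between Euclidean spaces is *saturating* if
$$F(e)=R\big(\tanh(a_1\cdot e),\dots,\tanh(a_m\cdot e)\big),$$
where $R$ is real-analytic on a neighborhood of $[-1,1]^m$. The nonzero vectors $a_i$ are its *units*.

By the addition formula for $\tanh$, the map $e\mapsto F(e+B(e))$ is saturating whenever $F$ and $B$ are. The same formula absorbs biases. The class therefore contains every network with a tanh or logistic first layer followed by analytic layers, such as tanh, softplus, GELU or softmax.

**Definition 3.2 (Mechanism).** A *mechanism* is the stationary solution of
$$z_t=f(z_t,z_{t-1},\dots,z_{t-L})+\varepsilon_t,\qquad \varepsilon_t^j=\eta_t^j+r^j(\eta_t^j).\tag{1}$$
Here $f$ and $r^j$ are saturating, with $r^j(0)=0$. The $\eta_t\sim N(0,\Sigma)$ are independent of the past, and $\Sigma$ is diagonal and positive. The parents of node $(j,t)$ are the arguments on which $f^j$ depends. The instantaneous graph is acyclic.

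Gaussian noise is the case $r=0$. Up to translation, the permitted noise laws are weakly dense among all laws on $\mathbb R$.

The function $f$ is bounded, and $e\mapsto e+r^j(e)$ is Lipschitz and onto. Hence the conditional law of the next $L$ states dominates a fixed multiple of Lebesgue measure on the unit cube. By Doeblin's theorem, a unique stationary law exists and is approached from every initial history.

**Definition 3.3 (Aggregate).** An *aggregate* is a sum of independent processes
$$x_t=\sum_{k=1}^K z_{k,t}+\gamma_t+\nu_t,$$
where the $z_k$ are mechanisms, $\gamma$ is any Gaussian process, and $\nu$ is i.i.d. with any law. It is *clean* if $\gamma=\nu=0$.

The mechanisms may have different causal orders and architectures. The background $\gamma$ can contain any number of linear Gaussian mechanisms.

**Definition 3.4 (Generators and atoms).** A *generator* on $\mathbb R^N$ is a random vector $X=\eta+G(\eta)$, where $\eta\sim N(0,\Sigma)$, the matrix $\Sigma$ is positive definite, and $G$ is saturating. Give $\mathbb R^N$ the inner product $\langle a,b\rangle=a^\top\Sigma^{-1}b$.

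A subspace $V$ *splits* $G$ if $D^2G[a,b]\equiv0$ for all $a\in V$ and $b\in V^\perp$. Equivalently, $G$ is a sum of a function on $V$ and a function on $V^\perp$. An *atom* is a minimal splitting subspace on which $G$ is not constant.

Atoms of two generators are *equal* if they are the same subspace, carry the same inner product, and the two maps differ on it by a constant.

## 4 METHOD

We first factor sums of generators. We then obtain generators from a stationary series, and finally read the structural equations off their atoms. All proofs are in the Appendix.

### 4.1 UNIQUE FACTORIZATION

A generator is the sum of a Gaussian vector and one independent piece for each atom. These pieces cannot be disguised by adding further generators.

**Theorem 4.1 (Unique factorization).** *Let $X_1,\dots,X_K$ and $X'_1,\dots,X'_{K'}$ be two families of independent generators on $\mathbb R^N$.*

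*(a) The cumulant generating functions of $\sum_kX_k$ and $\sum_lX'_l$ differ by a polynomial of degree at most two if and only if the families have the same atoms, counted with multiplicity.*

*(b) The sums have the same law if and only if the families have the same atoms with multiplicity, $\sum_k\Sigma_k=\sum_l\Sigma'_l$, and the sums have the same mean.*

The idea is that a large exponential tilt drives every unit into saturation. There the moment generating function expands in lognormal moment series, which diverge and are algebraically independent. The leading atoms become linear forms in these series, and products of linear forms factor uniquely. An induction on dimension then shows that matched atoms are equal.

### 4.2 RESTARTING THE MECHANISMS

Let $\Sigma$ act on each time slice, and fix $w\in\mathbb R^{dL}$. Run Eq. (1) from the history $(z_{1-L},\dots,z_0)=\lambda\Sigma w$, and let $\lambda\to\infty$. For $w$ outside finitely many hyperplanes, every unit that involves a time $t\le0$ freezes at $\pm1$. We call the limiting process $z^w$ the *restart*.

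The restart obeys Eq. (1) for $t>L$. Substitution in causal order shows that $z^w_{1:n}$ is a generator on $\mathbb R^{dn}$. Tilting the observed past restarts all mechanisms at once and preserves their independence (Lemma A.5). This takes the place of a state measurement.

**Theorem 4.2 (Observational equivalence).** *Two clean aggregates have the same law if and only if, for almost every $w$ and every $n$, the families $\{z^w_{k,1:n}\}_k$ and $\{z'^w_{l,1:n}\}_l$ satisfy the three conditions of Theorem 4.1(b).*

### 4.3 CAUSAL RECOVERY

A mechanism made of non-interacting parts can trade those parts with another mechanism. The next definition excludes this. Let $A$ be the set of variables that have a child, and let $e_{j,t}$ be the coordinate vector of node $(j,t)$.

**Definition 4.3 (Connected mechanism).** A mechanism is *connected at horizon $n\ge3L$* if $A\ne\emptyset$ and, for almost every $w$, one atom of $z^w_{1:n}$ contains every $e_{j,t}$ with $j\in A$ and $L\le t\le3L$.

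The condition concerns one mechanism at a time. By Lemma A.1, it persists as $n$ grows.

**Theorem 4.4 (Recovery from the aggregate alone).** *Consider two aggregates whose mechanisms are all connected at horizon $n$. Suppose $(x_{1-L},\dots,x_n)$ has the same law in both. Then $K=K'$. After relabeling, there are $b_k\in\mathbb R^d$ such that*
$$f'_k(y_0+b_k,\dots,y_L+b_k)=f_k(y_0,\dots,y_L)+b_k\quad\text{for all }y_0,\dots,y_L.$$
*In particular, matched mechanisms have the same instantaneous and lagged graphs. They also have the same noise law at every variable that has a child.*

The remaining ambiguities are real. Translations can be absorbed into $\nu$, and so can the noise of a childless variable.

**Proposition 4.5 (Graphical criterion).** *Suppose that $A$ is nonempty and induces a weakly connected subgraph of the summary graph, in which lags are ignored. Suppose also that each $j\in A$ is its own parent at lag one. Then the mechanism is connected at horizon $3L+1$ in each of the following cases.*

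*(a) Each $f^j$ is a sum of univariate saturating functions of its parents.*

*(b) Each $f^j$ is a fully connected tanh network on its parents, of any depth, with at least as many first-layer units as parents. The weights lie outside a Lebesgue null set, which may depend on $\Sigma$.*

In these cases Theorem 4.4 uses $4L+1$ consecutive observations, whatever the values of $K$ and $d$.

## 5 EXAMPLES

**Repeated mechanisms.** A sum of $K$ independent copies of the scalar Gaussian process $z_t=az_{t-1}+\eta_t$ is again one autoregression, so $K$ is lost. For $z_t=\tanh z_{t-1}+\eta_t$, the law of five consecutive observations determines $K$ and every summand, among all mechanisms of Proposition 4.5 with $L=1$. Gaussian noise, a single lag and equal dynamics are each excluded by Theorem A.4 of Anonymous (2027).

**Connectedness cannot be dropped.** Let $X$ and $Z$ have self-loops, and let $Y$ be childless. Give the first mechanism the edge $X\to Y$ and the second the edge $Z\to Y$. Exchange their $Z$-processes, together with any effect on $Y$. The sum is unchanged, but the first mechanism now contains $X\to Y\leftarrow Z$. This is an ambiguity of the kind raised by Anonymous (2027). By Theorem 4.4, it cannot occur among connected mechanisms, even when $Y$ is childless.

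**Nonlinearity alone is not enough.** For independent standard Gaussians, consider
$$\sum_{k=1}^3\big(\eta_k,\ \eta_k^2+\beta_k\eta_k+\eta'_k\big).$$
By rotation invariance, its law depends only on $\sum_k\beta_k$ and $\sum_k\beta_k^2$. Thus $\beta=(1,-1,0)$ and $\beta=(1,1,-2)/\sqrt3$ are indistinguishable. Theorem 4.1 fails if saturating maps are replaced by polynomials.

## 6 CONCLUSION

Sums of saturating neural mechanisms factor uniquely into atoms. When the mechanisms are connected, their number, graphs and structural functions are properties of the aggregate law. In this class, state measurements may ease estimation, but identification does not need them.

## REFERENCES

Anonymous. Unmixing causal dynamics: Learning latent mechanisms from aggregate time series. Under review at ICLR, 2027.

C. Balsells-Rodas, T. Matsui, P. Mediano, Y. Wang, and Y. Li. On the identifiability of regime-switching models with multi-lag dependencies. arXiv:2601.03325, 2026.

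M. Behr and A. Munk. Identifiability for blind source separation of multiple finite alphabet linear mixtures. *IEEE Trans. Inf. Theory*, 2017.

E. Bender. An asymptotic expansion for the coefficients of some formal power series. *J. London Math. Soc.*, 1975.

M. Borinsky. Generating asymptotics for factorially divergent sequences. *Electron. J. Combin.*, 2018.

G. Chamberlain. Asymptotic efficiency in semi-parametric models with censoring. *J. Econometrics*, 1986.

J. Eriksson and V. Koivunen. Identifiability, separability, and uniqueness of linear ICA models. *IEEE Signal Process. Lett.*, 2004.

C. Fefferman. Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana*, 1994.

P. Forré. Foundations of independent component analysis. arXiv:2608.13229, 2026.

É. Gassiat, S. Le Corff, and L. Lehéricy. Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.*, 2022.

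P. Geiger, K. Zhang, M. Gong, D. Janzing, and B. Schölkopf. Causal inference by identification of vector autoregressive processes with hidden components. *ICML*, 2015.

P. Hoyer, D. Janzing, J. Mooij, J. Peters, and B. Schölkopf. Nonlinear causal discovery with additive noise models. *NeurIPS*, 2009.

A. Kagan, Yu. Linnik, and C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

Yu. Linnik and I. Ostrovskii. *Decomposition of Random Variables and Vectors*. AMS, 1977.

I. Manring and K. Huang. Kinks vs. smoothness: Identifiability of real analytic nICA for Laplace-like sources. arXiv:2609.21926, 2026.

H. Morioka, H. Hälvä, and A. Hyvärinen. Independent innovation analysis for nonlinear vector autoregressive process. *AISTATS*, 2021.

J. Peters, J. Mooij, D. Janzing, and B. Schölkopf. Causal discovery with continuous additive noise models. *JMLR*, 2014.

A. Schell and H. Oberhauser. Nonlinear independent component analysis for discrete-time and continuous-time signals. *Ann. Statist.*, 2023.

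H. Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks*, 1992.

S. Varambally, Y. Ma, and R. Yu. Discovering mixtures of structural causal models from time series data. *ICML*, 2024.

A. Yeredor. Blind source separation via the second characteristic function. *Signal Processing*, 2000.

## A APPENDIX

### A.1 Exponents and Atoms

**Setting.** Fix finitely many generators. For each unit $a$ of a generator with covariance $\Sigma$, put $\alpha=\pm2\Sigma a$. Choose $\theta\in\mathbb R^N$ so that $\deg\omega:=\omega\cdot\theta$ is injective on the countable group generated by all these vectors. Choose the signs so that $\deg\alpha>0$. The additive monoid $\Omega$ generated by the $\alpha$ has finitely many elements below any given degree.

We have $\tanh(a\cdot e)=\pm(1-y)/(1+y)$ with $y=e^{-\langle\alpha,e\rangle}$. Hence $G=\tilde R(y_1,\dots,y_m)$ with $\tilde R$ holomorphic near $0$, and
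$$G(e)=c_0+\sum_{\omega\in\Omega\setminus\{0\}}c_\omega\, e^{-\langle\omega,e\rangle}.\tag{2}$$
The series and its derivatives converge absolutely near $e=\lambda\Sigma\theta$ for large $\lambda$. At that point the exponentials are $e^{-\lambda\deg\omega}$, with distinct rates. So a series of this form vanishes only if all its coefficients do.

Call $\omega\ne0$ an *exponent* if $c_\omega\ne0$. Join two exponents when $\langle\omega,\omega'\rangle\ne0$.

**Lemma A.1 (Structure of atoms).** *The atoms are the spans of the connected components $C$ of this graph. They are mutually orthogonal, and a splitting subspace either contains a given atom or is orthogonal to it. The map $G$ is invariant along the orthogonal complement $V_0$ of all atoms. An atom is determined by $C$, the coefficients $(c_\omega)_{\omega\in C}$, and the inner products on $C\times C$.*

*Proof.* Differentiate Eq. (2) and use analyticity. A subspace $V$ splits exactly when $\langle\omega,a\rangle\langle\omega,b\rangle=0$ for all exponents $\omega$, all $a\in V$ and all $b\in V^\perp$. This means that each exponent, and hence each component, lies in $V$ or in $V^\perp$. Likewise, $G$ is invariant along $a$ exactly when $a$ is orthogonal to every exponent. This proves all claims but the last.

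The data on $C$ determine $V=\operatorname{span}C$ and its inner product. They also determine the projection $P_V\Sigma\theta$, which represents the functional $a\mapsto a\cdot\theta$ on $V$. Since $V$ splits, $DG(P_Ve)$ and $DG(e)$ agree on $V$. So near $\lambda P_V\Sigma\theta$, the restriction $G|_V$ equals $\sum_{\omega\in C}c_\omega e^{-\langle\omega,\cdot\rangle}$ up to a constant. Analytic continuation determines it on all of $V$. □

### A.2 From Laws to Formal Series

We work with formal series $\sum_{\omega\in\Omega}p_\omega(u)Y^\omega$ whose coefficients are polynomials in $u$. Let $T$ be positive semidefinite, and let $g=\sum_{\omega\neq0}c_\omega Y^\omega$. Define
$$\mathcal H_TY^\omega=e^{\omega^\top T\omega/2}\,Y^\omega,\qquad \mathcal E(g,T)=\mathcal H_T\exp(u\cdot g),$$
where $\mathcal H_T$ acts termwise. A generator gives a pair $(g,T)$ through Eq. (2) and $T=\Sigma^{-1}$.

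**Lemma A.2 (Formal identity).** *If the cumulant generating functions in Theorem 4.1 differ by a polynomial, then*
$$\prod_k\mathcal E(g_k,T_k)=\prod_l\mathcal E(g'_l,T'_l).\tag{3}$$

*Proof.* Completing the square gives $\mathbb Ee^{s\cdot X}=e^{s^\top\Sigma s/2+c_0\cdot s}\,\Phi(s)$, where
$$\Phi(s)=\mathbb E\exp\big(s\cdot(G(\eta+\Sigma s)-c_0)\big).$$
Write $\mathcal E(g,T)=\sum p_\omega(u)Y^\omega$. Fix $v\in\mathbb R^N$ and $D\ge0$, and put $s=\lambda\theta+v$. We claim that, as $\lambda\to\infty$,
$$\Phi(s)=\sum_{\deg\omega\le D}p_\omega(s)e^{-\omega\cdot s}+o(e^{-D\lambda}).\tag{4}$$

The function $\exp(s\cdot(\tilde R(y)-c_0))$ is uniformly bounded on a polydisc whose radius is of order $1/\lambda$. By Cauchy's estimate, its coefficient of $y^\mu$ is at most $C(C\lambda)^{|\mu|}$ in absolute value.

We evaluate it at $y_i=e^{-\alpha_i\cdot s-\langle\alpha_i,\eta\rangle}$. Fix $\delta>0$. On the event $|\eta|\le\lambda^{2/3}$, we have $C\lambda y_i\le e^{-(1-\delta)\lambda\deg\alpha_i}$ for large $\lambda$. If $\delta$ is small, the terms with $\deg\sum_i\mu_i\alpha_i>D$ therefore total $o(e^{-D\lambda})$.

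The complementary event has probability $O(e^{-c\lambda^{4/3}})$. The integrand is $e^{O(\lambda)}$, and the retained terms have polynomially bounded second moments. This event is therefore negligible. Finally, $\mathbb Ee^{-\langle\omega,\eta\rangle}=e^{\omega^\top T\omega/2}$, which proves Eq. (4).

By hypothesis, $\prod_k\Phi_k=e^{q}\prod_l\Phi'_l$ for a polynomial $q$. Each $\Phi$ tends to $1$ along every line $\lambda\theta+v$, so $q=0$. Now multiply the expansions (4). The rates $\deg\omega$ are distinct, so corresponding coefficients in Eq. (3) agree at $u=\lambda\theta+v$ as polynomials in $\lambda$. Set $\lambda=0$ and let $v$ vary. □

### A.3 Algebraic Independence of Lognormal Series

For $\kappa>0$, define the divergent series
$$\Lambda_\kappa(\zeta)=\sum_{n\ge0}e^{\kappa n^2/2}\,\frac{\zeta^n}{n!}.$$

**Lemma A.3.** *The series $\Lambda_\kappa(\rho\zeta)$, for $\kappa>0$ and real $\rho\ne0$, are algebraically independent over the ring $\mathcal R$ of convergent real power series in $\zeta$.*

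*Proof.* Write $F^{(n)}$ for $n!$ times the coefficient of $\zeta^n$ in $F$. Fix $\kappa$. Let $\mathcal G$ consist of the series with $|F^{(n)}|\le C^{n+1}e^{\kappa'n^2/2}$ for some $C$ and some $0<\kappa'<\kappa$. This is a ring. It contains $\mathcal R$ and all series in the lemma with a smaller parameter than $\kappa$.

By induction on the number of parameter values in a relation, it suffices to show that $E_i=\Lambda_\kappa(\rho_i\zeta)$ are independent over $\mathcal G$ for distinct $\rho_i$.

Suppose $Q(E)=0$, where $Q\ne0$ has coefficients in $\mathcal G$ and least total degree. By minimality, some $B_i:=(\partial_iQ)(E)$ is nonzero.

Apply Leibniz's rule to each monomial $FE_{i_1}\cdots E_{i_p}$ of $Q(E)$. This gives a sum over $n_0+\dots+n_p=n$, where $n_0$ belongs to $F$, with multinomial weights totaling $(p+1)^n$. Fix $J$ and let $n>2J$. There are three kinds of terms.

- Those with $n_h\ge n-J$ for some $h\ge1$ add up, over all monomials, to $\sum_i\sum_{j\le J}\binom njB_i^{(j)}E_i^{(n-j)}$.
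- Those with $n_0\ge n-J$ total $O(C^ne^{\kappa'n^2/2})$.
- The rest have $\sum_hn_h^2\le n(n-J)$, and total $O(C^ne^{\kappa(n^2-Jn)/2})$.

Here $C$ does not depend on $J$. Dividing by $e^{\kappa n^2/2}$ gives
$$\sum_i\sum_{j\le J}B_i^{(j)}\rho_i^{-j}e^{\kappa j^2/2}\binom nj\big(\rho_ie^{-\kappa j}\big)^n=O\big((Ce^{-\kappa J/2})^n\big).\tag{5}$$

Choose $i,j$ with $B_i^{(j)}\ne0$, and put $\beta=\rho_ie^{-\kappa j}$. Take $J\ge j$ so large that $Ce^{-\kappa J/2}<|\beta|$. The terms of Eq. (5) with base $\beta$ have distinct values of $j$, so the polynomial in $n$ multiplying $\beta^n$ is nonzero. The generating function of the left side thus has a pole at $1/\beta$. This contradicts the bound on the right. □

### A.4 Unique Factorization

**Blocks.** Until the end of Theorem A.4, $u$ and the $c_\omega$ are scalars. We allow singular $T$, because the induction lowers its rank.

An exponent of $g$ is *null* if $\omega^\top T\omega=0$, or equivalently $T\omega=0$. Join non-null exponents when $\omega^\top T\omega'\ne0$. A *block* is a connected component $C$, together with the restriction $g|_C$ and the numbers $\omega^\top T\omega'$ on $C\times C$. There are at most $\operatorname{rank}T$ blocks.

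The operator $\mathcal H_T$ is multiplicative on series whose exponents are mutually $T$-orthogonal. If $g^\circ$ is the null part of $g$, it follows that
$$\mathcal E(g,T)=e^{ug^\circ}\prod_C\mathcal E(g|_C,T).\tag{6}$$
Each factor is invertible, and $\mathcal E(g|_C,T)$ depends only on the block.

**Theorem A.4 (Formal factorization).** *Suppose Eq. (3) holds, with all matrices positive semidefinite. Then its two sides have the same blocks with multiplicity, and $\sum_kg_k=\sum_lg'_l$.*

*Proof.* We use induction on the largest rank of the matrices. Apply Eq. (6) and cancel common blocks. After renaming, we have
$$e^{ug^\circ}\prod_k\mathcal E(g_k,T_k)=\prod_l\mathcal E(g'_l,T'_l).\tag{7}$$
Each pair is now a single block, no block occurs on both sides, and $g^\circ$ is the difference of the total null parts. If no block remains, as happens in rank zero, then $g^\circ=0$ and we are done. Otherwise we find a block common to both sides, which is a contradiction.

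**Step 1: the leading blocks are linear forms.** Let $\omega_0$ have least degree among the exponents of the remaining blocks. Comparing the terms linear in $u$ shows that $g^\circ$ has no exponent of lower degree.

Let $\Delta$ be the monoid generated by the differences $\omega-\omega_0$ with $\omega\in\Omega$ and $\deg\omega>\deg\omega_0$. It has finitely many elements below any given degree. Put $\zeta=uY^{\omega_0}$, so that $u^jY^\omega=\zeta^jY^{\omega-j\omega_0}$. This rewriting is injective and multiplicative. It turns Eq. (7) into an identity in $\mathbb R[[\zeta]][[\Delta]]$, the ring of series in $Y^\delta$, $\delta\in\Delta$, with coefficients in $\mathbb R[[\zeta]]$.

The factor $e^{ug^\circ}$ lies in $\mathcal R[[\Delta]]$. So do the factors whose blocks omit $\omega_0$. This ring is an integral domain, because lowest-degree terms multiply.

For a block $(g,T)$ containing $\omega_0$, write $g=cY^{\omega_0}+\tilde g$, and put
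$$\kappa=\omega_0^\top T\omega_0>0,\qquad\chi(\omega)=\omega^\top T\omega_0.$$
For $b\in\mathbb R$, let $M_b\in\mathbb R[\zeta][[\Delta]]$ collect the monomials $u^jY^\omega$ of $\mathcal H_Te^{u\tilde g}$ with $\chi(\omega)=b$. At each $Y^\delta$, only finitely many $b$ contribute. Expanding $e^{c\zeta}$ and applying $\mathcal H_T$ gives
$$\mathcal E(g,T)=\sum_bM_b\,\Lambda_\kappa(ce^b\zeta).\tag{8}$$
The coefficient of $Y^0$ is $1$ in $M_0$ and $0$ in every other $M_b$.

**Step 2: matching two forms.** By Lemma A.3, applied at each $Y^\delta$, Eq. (7) stays true when each $\Lambda_\kappa(\rho\zeta)$ is replaced by an indeterminate $\Xi_{\kappa,\rho}$. It becomes
$$U\prod\mathcal L_k=U'\prod\mathcal L'_l,$$
where $U,U'\in\mathcal R[[\Delta]]$ are nonzero and the $\mathcal L$ are the linear forms (8). At least one form occurs.

Keep a finite set of indeterminates that includes $\Xi_{\kappa,c}$ for every form, and set the others to zero. Polynomials over the fraction field of $\mathcal R[[\Delta]]$ factor uniquely. So both sides contain a form, and some form on the left is proportional to one on the right.

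Only countably many indeterminates occur. Exhaust them by increasing finite sets. There are finitely many pairs of forms, so one pair is proportional on every set. Call its blocks $(g,T)$ and $(g',T')$.

The coefficients of $Y^0$ force $\kappa=\kappa'$ and $c=c'$. Proportionality then reads
$$M_bM'_0=M'_bM_0\qquad\text{for all }b.\tag{9}$$

**Step 3: lowering the rank.** For $a\in\mathbb R$, define
$$T^\perp=T-\frac{T\omega_0\omega_0^\top T}{\kappa},\qquad g^{(a)}=\sum_{\omega\ne\omega_0}c_\omega e^{a\chi(\omega)}Y^\omega,$$
and likewise for the primed block. This is the formal analogue of conditioning on one Gaussian coordinate. The matrix $T^\perp$ is positive semidefinite, and its rank is one less than that of $T$.

Since $\omega^\top T^\perp\omega=\omega^\top T\omega-\chi(\omega)^2/\kappa$, we have
$$\mathcal E_a:=\mathcal E(g^{(a)},T^\perp)=\sum_be^{ab-b^2/(2\kappa)}M_b.$$
Eq. (9) gives $\mathcal E_aM'_0=\mathcal E'_aM_0$ for every $a$. Hence
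$$\mathcal E_a\,\mathcal E'_0=\mathcal E'_a\,\mathcal E_0.$$
The induction hypothesis applies to this identity. Let $\mathcal B_a$ be the set of blocks of $(g^{(a)},T^\perp)$. As multisets and as series, respectively,
$$\mathcal B_a+\mathcal B'_0=\mathcal B'_a+\mathcal B_0,\qquad g^{(a)}-g^{(0)}=g'^{(a)}-g'^{(0)}.\tag{10}$$

**Step 4: the matched blocks are equal.** Every component $C$ of $(\tilde g,T^\perp)$ contains an exponent with $\chi\ne0$. Otherwise $C$ would be $T$-orthogonal to all other exponents of $g$, including $\omega_0$. That is impossible, because $(g,T)$ is a single block.

Consequently $\mathcal B_1$ and $\mathcal B_0$ are disjoint, and so are $\mathcal B'_1$ and $\mathcal B'_0$. Eq. (10) then gives $\mathcal B_1=\mathcal B'_1$ and $\mathcal B_0=\mathcal B'_0$. Let $S$ be the union of these components. On $S$ we have $c_\omega=c'_\omega$ and $\chi=\chi'$, and the forms $T^\perp$ and $T'^\perp$ agree on $S\times S$.

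An exponent $\omega\notin S$ of $\tilde g$ is null for $T^\perp$, so $\chi(\omega)^2=\kappa\,\omega^\top T\omega>0$. Eq. (10) gives
$$c_\omega\big(e^{a\chi(\omega)}-1\big)=c'_\omega\big(e^{a\chi'(\omega)}-1\big)\qquad\text{for all }a.$$
Therefore $c'_\omega=c_\omega$ and $\chi'(\omega)=\chi(\omega)$. Since $\omega\notin S$, it is also null for $T'^\perp$. The same argument applies with the two blocks exchanged.

Thus $g=g'$. On all exponents, including $\omega_0$, we have $\chi=\chi'$, and $T^\perp$ agrees with $T'^\perp$. Finally,
$$\omega^\top T\omega'=\omega^\top T^\perp\omega'+\chi(\omega)\chi(\omega')/\kappa,$$
so $T$ and $T'$ agree on them as well. The two blocks are equal, which is the required contradiction. □

**Proof of Theorem 4.1.** Suppose the cumulant generating functions differ by a polynomial. Lemma A.2 gives Eq. (3). Choose $p\in\mathbb R^N$ so that $c\mapsto p\cdot c$ is injective on the countable set of all coefficient vectors together with $0$. Restrict $u$ to multiples of $p$ and apply Theorem A.4. The vector-valued blocks then agree. By Lemma A.1, so do the atoms.

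Conversely, Lemma A.1 gives
$$X=\text{constant}+P_{V_0}\eta+\sum_{\text{atoms }V}\big(P_V\eta+G(P_V\eta)\big).$$
The terms are independent, and $P_V\eta$ is the standard Gaussian of the inner-product space $V$. So each atom determines the law of its term up to translation, and also the covariance of $P_V\eta$. If the atoms agree, the difference of the cumulant generating functions is therefore
$$\tfrac12s^\top\Big(\sum_k\Sigma_k-\sum_l\Sigma'_l\Big)s+s\cdot\Big(\sum_k\mathbb EX_k-\sum_l\mathbb EX'_l\Big).$$
Both parts follow. □

### A.5 Identifiability of Temporal Mechanisms

Let $I=\{1-L,\dots,0\}$.

**Lemma A.5 (Tilting restarts a mechanism).** *For almost every $w$, and all $n$ and $s$,*
$$\lim_{\lambda\to\infty}\frac{\mathbb E\,e^{\lambda w\cdot z_I+s\cdot z_{1:n}}}{\mathbb E\,e^{\lambda w\cdot z_I}}=\mathbb E\,e^{s\cdot z^w_{1:n}}.$$

*Proof.* Let $\mathbb P_\lambda$ have density proportional to $e^{\lambda w\cdot z_I}$. Since $z_I-\eta_I$ is bounded, every $\delta>0$ satisfies
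$$\mathbb P_\lambda\big(|\eta_I-\lambda\Sigma w|>\delta\lambda\big)\le e^{C\lambda}\,\mathbb P\big(|\eta_I|>\delta\lambda\big)\to0.$$
So $z_I/\lambda\to\Sigma w$ in probability. Under $\mathbb P_\lambda$, the future noise keeps its law and stays independent of $z_I$.

The function $h\mapsto\mathbb E[e^{s\cdot z_{1:n}}\mid z_I=h]$ is bounded. By dominated convergence, it tends to the right side whenever $h/\lambda\to\Sigma w$. Taking its $\mathbb P_\lambda$-expectation proves the lemma. □

**Proof of Theorem 4.2.** Suppose the laws agree. Multiplying Lemma A.5 over the mechanisms shows that the restarted sums have the same law. Theorem 4.1(b) gives the three conditions.

Conversely, the conditions make the restarted sums equal in law on every window. Each restart follows Eq. (1) after time $L$, so it converges to its stationary law. Shifting the window to infinity proves equality of the stationary laws. □

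**Proof of Theorem 4.4.**

**Step 1: removing the background and noise.** For $s=(s_{1-L},\dots,s_n)$, put
$$\Psi(s)=\sum_k\log\mathbb Ee^{s\cdot z_k}-\sum_l\log\mathbb Ee^{s\cdot z'_l}.$$
Let $\psi(s_t)$ be its value when only slice $t$ is nonzero. By stationarity, $\psi$ does not depend on $t$.

The characteristic functions of the two aggregates agree, and their factors are nonzero near the origin. So for small imaginary $s$, the function $\Psi$ is a quadratic polynomial plus a sum of functions of single slices. Subtracting the single-slice values gives
$$\Psi(s)=Q(s)+\sum_t\psi(s_t),\tag{11}$$
where $Q$ is a quadratic form with only cross-time terms. By analyticity, Eq. (11) holds for all real $s$.

Now fix $w$ outside all the exceptional null sets, and let $s=(s_1,\dots,s_n)$. By Eq. (11), the difference $\Psi(\lambda w,s)-\Psi(\lambda w,0)$ is affine in $\lambda$. By Lemma A.5, it converges to $\Psi^w(s)$, the analogue of $\Psi$ for the restarts. It is therefore constant in $\lambda$, and
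$$\Psi^w(s)=Q(0,s)+\sum_{t=1}^n\psi(s_t).$$
In particular, $\psi(s_1)=\Psi^w(s_1,0,\dots,0)$.

Let $\bar z_k$ be the generator formed by $n$ independent copies of $z^w_{k,1}$, and define $\bar z'_l$ likewise. Theorem 4.1(a) applies to the families
$$\{z^w_{k,1:n}\}\cup\{\bar z'_l\}\qquad\text{and}\qquad\{z'^w_{l,1:n}\}\cup\{\bar z_k\}.$$
They have the same atoms.

**Step 2: matching the mechanisms.** Call an atom *central* if it contains both $e_{j,L}$ and $e_{j,L+1}$ for some $j$. Atoms of the barred generators lie in single slices, so none is central.

In a restart, each coordinate line of a childless variable splits. By Lemma A.1, such lines are orthogonal to every central atom. Hence a connected mechanism has exactly one central atom $V$, namely the atom of Definition 4.3. Moreover, $A=\{j:e_{j,L}\in V\}$.

It follows that $K=K'$, and that the mechanisms can be paired with equal central atoms. Paired mechanisms have the same set $A$. They have the same $\Sigma_{jj}$ for $j\in A$, because their inner products agree on $V$.

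**Step 3: recovering the equations.** Drive both restarts of a pair with the same input $\eta$, chosen in the span of the $e_{j,t}$ with $j\in A$ and $L\le t\le3L$. Equality of the atoms gives $z'_t=z_t+b_t$, where $b_t$ does not depend on $\eta$. For $2L\le t\le3L$, Eq. (1) yields
$$f'^j(z'_t,\dots,z'_{t-L})+r'^j(\eta^j_t)=f^j(z_t,\dots,z_{t-L})+r^j(\eta^j_t)+b^j_t.$$
By acyclicity of each model, neither $f$-term depends on $\eta^j_t$. So $r'^j-r^j$ is constant for $j\in A$, and it vanishes at $0$. This identifies the noise laws. For $j\notin A$, both $r$-terms are zero.

The map from $\eta$ to $(z^j_t)_{j\in A,\,L\le t\le3L}$ is onto, as one sees by solving in causal order. Both $f$ and $f'$ depend only on variables in $A$. Thus, for $2L\le t\le 3L$ and all $y_0,\dots,y_L$,
$$f'(y_0+b_t,\dots,y_L+b_{t-L})=f(y_0,\dots,y_L)+b_t.$$
Taking suprema gives $b^j_t=\sup f'^j-\sup f^j$. So $b_t$ is constant on $2L\le t\le3L$. The case $t=3L$ is the claimed identity. □

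### A.6 Proof of the Graphical Criterion

Let $G$ be the map of a restart with $n=3L+1$, and let $V$ split it. Call $a$ *pure* if $\Sigma a$ lies in $V$ or in $V^\perp$, and call that subspace its *side*.

For any direction $v$, put $G^v(e)=\lim_{\lambda\to\infty}G(e+\lambda v)$. This limit freezes all units with $a\cdot v\ne0$. Additivity passes to limits, so $V$ also splits $G^v$. We use two tests.

**(T1)** Suppose a coordinate of $G^v$ is a nonconstant function of $a\cdot e$. Being bounded, it has a nonzero Hessian somewhere, and this Hessian is a multiple of $aa^\top$. So $a$ is pure. Also $\Sigma a\in V_0^\perp$, because $G^v$ is invariant along $V_0$.

**(T2)** Suppose a coordinate of $G^v$ has the form
$$\phi\big(h(a'\cdot e)+k(a\cdot e)\big)+k_1(a\cdot e).$$
Assume that all four functions are analytic, that $h$ is onto, and that $\phi$ and $k$ are bounded and nonconstant. Then $a$ and $a'$ are not on opposite sides. Otherwise the mixed derivative $\phi''h'k'$ would vanish identically, which would make $\phi$ affine.

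It suffices to show that the vectors $e_{j,t}$, for $j\in A$ and $L\le t\le3L$, lie in $V_0^\perp$ and on a common side. Taking $V$ to be each atom in turn then proves connectedness.

**Case (a).** We may take all units along coordinate axes. Let $v$ be zero at $(j,t)$ and one elsewhere. Then (T1), applied to coordinate $(j,t+1)$, shows that $e_{j,t}$ is pure and lies in $V_0^\perp$.

For an edge $p\to(j,t)$ between two such nodes, let $v$ vanish at both ends. Then (T2), applied to coordinate $(j,t+1)$, puts the ends on one side. These edges connect $A\times\{L,\dots,3L\}$.

**Case (b).** The following properties hold outside a null set of weights.

- The units of each network have no zero weight on a parent, span the parent coordinates, and satisfy $a^\top\Sigma a'\ne0$ pairwise.
- A unit with at least two inputs is parallel to no other unit in the window.
- Each network with a parent is nonconstant. It stays nonconstant when all but one first-layer unit are frozen at any signs.

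For the last property, failure is an analytic condition, and it does not occur when all weights are positive.

The restart freezes each network either entirely or not at all. Take a unit $a$ of an unfrozen network, and choose $v$ generic subject to $a\cdot v=0$. Only units parallel to $a$ survive, and (T1) applies to the output of that network. By the first property, all its parents lie in $V_0^\perp$ and on a common side.

An edge from $i$ to $j\in A$ at lag $\ell$ makes $(i,2L+1-\ell)$ and $(j,2L)$ parents of the same node. It therefore remains to join $(j,t)$ to $(j,t+1)$ for $L\le t<3L$.

Suppose they lie on opposite sides. Take a unit $a$ of node $(j,t+1)$ and a unit $a'$ of node $(j,t+2)$. These lie on opposite sides and have disjoint supports. Choose $v$ generic subject to $a\cdot v=a'\cdot v=0$.

A surviving unit lies in the span of $a$ and $a'$. It is either pure or a multiple of a coordinate vector, so it is parallel to $a$ or to $a'$. Because of the self-loop, coordinate $(j,t+2)$ of $G^v$ now has the form in (T2). This is a contradiction. □

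### A.7 Limitations

Our results concern laws. They give no sample-complexity bound or efficient algorithm, and they do not recover individual latent trajectories. The proof uses saturation and Gaussian tails. It therefore does not cover ReLU layers, linear skip terms, or exact Laplace structural noise. In particular, it does not subsume the linear non-Gaussian setting of Anonymous (2027).
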